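# Minimax Rates and Sampling Thresholds for the Dynamical Correlation of Smooth Trajectories Observed with Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamical correlation is the expected cosine of the angle between two centered random trajectories. For $n$ subjects with $N$ noisy measurements per curve, Dubin and Müller (2005) proved asymptotic normality when the mean functions are known or constant and $N/\log N\gg n^{5/4}$. We determine the minimax rate, including its logarithmic factor, with unknown mean functions. We assume uniform Hölder smoothness $\beta>1/2$, errors of bounded variance, a bound of order $t^\alpha$, $\alpha>1$, on the probability that a centered curve has norm below $t$, and that $N$ is at least some positive power of $n$. Observation times are either fixed without large gaps or random with known densities. We also find the necessary and sufficient sampling rate for a root-$n$ linear expansion to hold uniformly. For $\beta=2$ and norms bounded away from zero, it is $N\gg n^{1/4}$ for fixed times and $N\gg n^{1/16}$ for random times.

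KEY WORDS: Bias reduction; Curve data; Minimax rate; Polynomial approximation; Small ball probability; U-statistic.

## 1. INTRODUCTION

Many longitudinal studies record several time courses for each subject, and a basic question is whether these move together. The *dynamical correlation* of Dubin and Müller (2005) answers it by centering and normalizing two trajectories and averaging their inner product over subjects. The idea has since been used for gene networks (Opgen-Rhein and Strimmer, 2006) and for synchrony in psychological data (Liu *et al.*, 2016).

The main result of Dubin and Müller, their Theorem 2, concerns an estimator computed from pre-smoothed, twice differentiable curves. It gives a normal limit if the mean functions are known or constant and $0<|\rho|<1$, but only a rate if the means must be estimated. It also requires $n(\log N/N)^{4/5}\to0$, so that measurements per curve far outnumber subjects.

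Later work treats parts of this problem for other targets. Dürre, Vogel, and Tyler (2014) and Boente, Rodriguez, and Sued (2019) obtain the effect of an estimated center on the spatial sign covariance, for fully observed data with an inverse moment of order $3/2$. Okui and Yanagi (2019) study averages of smooth functions of subject-level moments in stationary panels, and reduce their bias by the jackknife. Transitions from sparse to dense sampling are known for mean and covariance functions (Cai and Yuan, 2011; Zhang and Wang, 2016), and for binomial mixing distributions (Vinayak *et al.*, 2019; Lee and Kennedy, 2026). These results do not cover dynamical correlation, which averages a singular nonlinear function of unobserved curves. We know of no earlier sharp rate for it.

Our aim is to find how many measurements are needed. Under the conditions of Section 2, we show that the minimax rate in probability is

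$$
n^{-1/2}+\{N^{2\beta}(\log n)^{3\beta+1}\}^{-\alpha/(4\beta+1)}+
\begin{cases}N^{-\beta}&\text{for fixed times},\\ (nN^2)^{-2\beta/(4\beta+1)}&\text{for random times}.\end{cases}
$$

Here $\beta>1/2$ is the smoothness, and $\alpha>1$ measures the rarity of nearly flat centered curves. When the last two terms are $o(n^{-1/2})$, we obtain a normal limit with unknown means and any value of $\rho$. The estimator is new, and we make no claim that pre-smoothing attains these rates.

Several of our tools are established. Unbiased estimation of approximating polynomials and lower bounds by moment matching come from Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011); see also Wu and Yang (2016). Taylor expansions estimated by U-statistics or sample splitting are developed by Zhou, Li, and Zhang (2021), Koltchinskii and Li (2023), and Chang and Kuchibhotla (2026). Our truncation of products of resolution levels is akin to that of Robins *et al.* (2008). The exponent for random times is familiar from quadratic functionals (Bickel and Ritov, 1988).

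Section 2 describes the model. The estimator and its expansion are the subject of Section 3. Lower bounds and interval estimates follow in Section 4, and limitations are discussed in Section 5. All proofs are collected in the Appendix.

## 2. DYNAMICAL CORRELATION AND SAMPLING DESIGNS

Let $w$ be a known probability density on $[0,1]$, bounded above and away from zero. Write $\langle f,g\rangle=\int fgw$, with norm $\|\cdot\|$, and $f^\circ=f-\langle f,1\rangle$. Pairs of functions carry the product inner product.

The subjects have independent copies $f_i=(f_{i1},f_{i2})$ of a random pair $f=(f_1,f_2)$. Put $\mu_k=Ef_k^\circ$ and $X_k=f_k^\circ-\mu_k$. Below, $X_i$ denotes the copy of the pair $X$ that belongs to subject $i$. For a pair $x=(x_1,x_2)$ let

$$
c(x)=\frac{\langle x_1,x_2\rangle}{\|x_1\|\|x_2\|},\qquad R(x)=\min(\|x_1\|,\|x_2\|),
$$

with $c(x)=0$ if $R(x)=0$. The dynamical correlation is $\rho=Ec(X)$. The data are the times $T_{ikj}$ and the responses

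$$
Y_{ikj}=f_{ik}(T_{ikj})+e_{ikj},\qquad i\le n,\quad k=1,2,\quad j\le N.
$$

Fix $\beta>1/2$, $\alpha>1$, $H\ge1$, $A\ge1$, $\sigma>0$ and $0<\gamma<1$, and put $d_0=\lceil\beta\rceil-1$. We assume throughout that $N\ge n^\gamma$, and impose the following conditions for $k=1,2$.

**(M1)** Almost surely, $|f_k^{(d_0)}(s)-f_k^{(d_0)}(t)|\le H|s-t|^{\beta-d_0}$ for all $s,t$. Also $E\|f_k\|^2\le H^2$.

**(M2)** $P(\|X_k\|\le t)\le At^\alpha$ for all $t>0$.

**(M3)** The errors are independent of each other and of the curves and times. They have mean zero and variances at most $\sigma^2$.

We consider two designs.

**(F)** The times are deterministic. Each closed subinterval of $[0,1]$ of length $H/N$ contains an observation time of every curve.

**(R)** The pairs $(T_{i1j},T_{i2j})$ are i.i.d. and independent of the curves, with known marginal densities $g_k\ge w/H$. In addition, $\sup_t|f_k(t)|\le H$ almost surely.

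Both designs allow matching or non-matching times for the two components. Let $\mathcal P$ be the class of all models satisfying (M1)–(M3) and the design condition under consideration.

The smoothness, error and design conditions of Dubin and Müller (2005) imply (M1) with $\beta=2$, (M3) and (F). They do not state (M2). However, their proof transfers a uniform error bound from curves to individual correlations, which tacitly treats the norms as bounded away from zero. In that case (M2) holds for every $\alpha$, with a suitable $A$.

Writing $X_k^*=X_k/\|X_k\|$, define

$$
G=E\nabla c(X)=E\left(\frac{X_2^*-c(X)X_1^*}{\|X_1\|},\ \frac{X_1^*-c(X)X_2^*}{\|X_2\|}\right),\qquad
\psi(X)=c(X)-\rho-\langle G,X\rangle .
$$

Since $\alpha>1$, both $\|G\|$ and $\operatorname{var}\psi(X)$ are bounded over $\mathcal P$. If $X$ and $-X$ have the same law, then $G=0$.

## 3. DYNAMICAL CORRELATION ESTIMATION

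### 3.1 Construction of the estimator

If $N>n^2$, we use the construction with $n^2$ in place of $N$. Put $L=\log n$. Let $J$, $K$, $D$ be the largest powers of two not exceeding, respectively,

$$
(N^2/L)^{1/(4\beta+1)},\qquad (nN^2)^{1/(4\beta+1)},\qquad (nN/L)^{1/(2\beta+1)},
$$

with the additional restriction $D\le N$ under (F). Set

$$
\delta=J^{-2\beta},\qquad \lambda=K/J=2^{j_0},\qquad M=\lceil 2L\rceil,\qquad B=4M+2.
$$

For a power of two $I$, let $V_I$ be the space of piecewise polynomials of degree at most $d_0$ on $I$ equal cells that are orthogonal to $1$. Let $\Pi_I$ be the orthogonal projection onto $V_I$, applied componentwise to pairs. Write $V$ and $\Pi$ when $I=\max(K,D)$.

*Raw curves.* Divide the measurements of subject $i$ into $2B+1$ disjoint sets, and convert these into linear estimates $\tilde f_{i,0},\dots,\tilde f_{i,2B}\in V^2$ of $\Pi f_i$, as described in Appendix A.1. Split the subjects into two halves. For subject $i$, let $\hat\mu$ be the average of $\Pi_D\tilde f_{i',0}$ over the other half, and put $Z_b=\tilde f_{i,b}-\hat\mu$.

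*Polar forms.* Let $F$ be a polynomial on $V^2$ of degree at most $B$. Its polar form $\mathcal UF(z_1,\dots,z_B)$ is the unique symmetric function that is affine in each argument and equals $F(x)$ at $(x,\dots,x)$. It is the usual U-statistic for estimating $F$ at a common mean.

With $P_0=\Pi_J$ and $P_j=\Pi_{2^jJ}-\Pi_{2^{j-1}J}$, define

$$
Q_{kl}(x;z)=\sum_{j=0}^{j_0}z^j\langle P_jx_k,P_jx_l\rangle .
$$

The variable $z$ keeps track of resolution.

*Pilot values.* Let $\tilde a_k$ be the median of the real parts of the roots of the monic polynomial

$$
t\mapsto \mathcal U\big[\{t-Q_{kk}(\cdot\,;0)\}^M\big](Z_{B+1},\dots,Z_{2B}). \tag{1}
$$

For a large constant $\Lambda$, call component $k$ *large* if $\tilde a_k\ge\Lambda\delta$, and *small* otherwise.

*Approximating the inverse square root.* For a large component, set

$$
a_k=\tilde a_k,\qquad p_k(u)=\sum_{j=0}^M\binom{-1/2}{j}(u-1)^j .
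$$

For a small component, set $a_k=2\Lambda\delta$ and define the polynomial $p_k$ by $tp_k(t^2)=S(t)$, where $S$ integrates a Jackson-type kernel:

$$
S(t)=\int_0^t\Big\{\frac{\mathsf T_m(s)}{ms}\Big\}^{2\nu}ds\Big/\int_0^1\Big\{\frac{\mathsf T_m(s)}{ms}\Big\}^{2\nu}ds. \tag{2}
$$

Here $\mathsf T_m$ is the Chebyshev polynomial, $\nu$ is a fixed integer with $2\nu-1>\alpha$, and $m$ is the largest odd integer below $c_0L$, for a small constant $c_0>0$.

*Individual and overall estimates.* Put

$$
u_{kl}(x;z)=\frac{Q_{kl}(x;z)}{\sqrt{a_ka_l}},\qquad \Phi(u)=u_{12}\,p_1(u_{11})\,p_2(u_{22}),\qquad F(x)=\mathcal T\,\Phi\{u(x;\cdot)\}, \tag{3}
$$

where $\mathcal T$ adds the coefficients of $z^0,\dots,z^{j_0}$. This truncation discards products of many high-frequency terms, which have small means and large variances. For small $c_0$, $F$ has degree at most $B$. Finally, let

$$
F^+(x)=F(x)+\langle\nabla F(x),Z_0-x\rangle,\qquad
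\hat\rho_i=\mathcal UF^+(Z_1,\dots,Z_B),\qquad
\hat\rho=\frac1n\sum_{i=1}^n\hat\rho_i. \tag{4}
$$

The correction involving $Z_0$ removes a logarithmic factor from the discretization bias under (F).

### 3.2 Asymptotic properties

Let $r=\{N^{2\beta}(\log n)^{3\beta+1}\}^{-1/(4\beta+1)}$ and

$$
\kappa_{n,N}=r^\alpha+\begin{cases}N^{-\beta}&\text{under (F)},\\ (nN^2)^{-2\beta/(4\beta+1)}&\text{under (R)}.\end{cases}
$$

**Theorem 1.** Assume (M1)–(M3) with $\beta>1/2$ and $\alpha>1$, either (F) or (R), and $N\ge n^\gamma$. There are constants $\Lambda$ and $c_0$, depending only on $w$ and the constants of Section 2, such that, uniformly over $\mathcal P$,

$$
\hat\rho-\rho=\frac1n\sum_{i=1}^n\psi(X_i)+O_p(\kappa_{n,N})+o_p(n^{-1/2}). \tag{5}
$$

In particular, $\hat\rho-\rho=O_p(n^{-1/2}+\kappa_{n,N})$ uniformly. If $n^{1/2}\kappa_{n,N}\to0$, then for each fixed law of $f$,

$$
n^{1/2}(\hat\rho-\rho)\longrightarrow \mathcal N\{0,\operatorname{var}\psi(X)\}\quad\text{in distribution.}
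$$

The term $\langle G,X\rangle$ in $\psi$ accounts for estimating the means. If $\mu$ is known, one may take $\hat\mu=\Pi\mu$. The same proof then gives the limiting variance $\operatorname{var}c(X)$ of Dubin and Müller.

For $\beta=2$ and design (F), the sampling condition reads

$$
N\gg n^{1/4}+n^{9/(8\alpha)}(\log n)^{-7/4},
$$

where $\gg$ means that the ratio tends to infinity. For every $\alpha>1$, this is weaker than $N/\log N\gg n^{5/4}$ by a power of $n$.

## 4. LOWER BOUNDS AND INTERVAL ESTIMATION

### 4.1 The number of measurements required

No term of the rate in Theorem 1 can be reduced.

**Theorem 2.** In the setting of Theorem 1, let $H$ exceed a constant depending only on $\beta$ and $w$.

(a) There is $c_*>0$ such that, for all large $n$,

$$
\inf_{\tilde\rho}\ \sup_{\mathcal P}\ P\{|\tilde\rho-\rho|\ge c_*(n^{-1/2}+\kappa_{n,N})\}\ge1/4,
$$

where the infimum is over all estimators.

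(b) An estimator with $\tilde\rho-\rho=n^{-1}\sum_i\psi(X_i)+o_p(n^{-1/2})$ uniformly over $\mathcal P$ exists if and only if

$$
N\gg n^{\frac{4\beta+1}{4\alpha\beta}}(\log n)^{-\frac{3\beta+1}{2\beta}}+
\begin{cases}n^{1/(2\beta)}&\text{under (F)},\\ n^{1/(8\beta)}&\text{under (R)}.\end{cases} \tag{6}
$$

The lower bounds already hold with known zero means and known Gaussian errors. They use the common grid $T_{ikj}=j/N$ under (F), and mutually independent uniform times under (R).

The proof of (a) works for every $\alpha>0$. Thus some condition like (M2) is unavoidable for uniform root-$n$ estimation when $N$ is polynomial in $n$. Table 1 illustrates the thresholds.

Table 1. Order That $N$ Must Exceed in (6) When $\beta=2$

| | Design (F) | Design (R) |
|---|---|---|
| $\alpha=2$ | $n^{9/16}(\log n)^{-7/4}$ | $n^{9/16}(\log n)^{-7/4}$ |
| $\alpha=6$ | $n^{1/4}$ | $n^{3/16}(\log n)^{-7/4}$ |
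| $\alpha\ge18$ | $n^{1/4}$ | $n^{1/16}$ |

### 4.2 Interval estimation

Intervals can be formed without estimating $G$, by the grouping method of Ibragimov and Müller (2010). Divide the subjects into a fixed number $s\ge2$ of equal groups and compute (4) within each. Under (6), and if $\operatorname{var}\psi(X)>0$, the $s$ estimates are independent and have a common nondegenerate normal limit. The Student interval with $s-1$ degrees of freedom therefore has asymptotically correct coverage. In particular, it provides a test of $\rho=0$.

## 5. DISCUSSION

When nearly flat centered curves are rare, inference for dynamical correlation needs far fewer measurements per curve than subjects, and random times need fewer than a common grid. When such curves are frequent, they determine the rate and the two designs are equally difficult.

The results are asymptotic, and we have not studied the numerical behavior or computational cost of (4). The estimator uses the constants of Section 2, so adaptation to $\alpha$ and $\beta$ remains open. Condition (M1), like the corresponding condition of Dubin and Müller, bounds roughness almost surely and so excludes most Gaussian processes. Our upper bound does not cover $\alpha\le1$, $\beta\le1/2$, or $N$ growing more slowly than every power of $n$.

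## APPENDIX

Throughout, $n$ is large, constants $C$ are uniform over $\mathcal P$, and $|\xi|_p=(E|\xi|^p)^{1/p}$. In Appendices A.1–A.4 we assume $N\le n^2$. This is no restriction, since $\kappa_{n,n^2}=o(n^{-1/2})$.

Put $\tau=N^{-\beta}$ under (F) and $\tau=0$ under (R). The definitions and $\beta>1/2$ give

$$
\begin{gathered}
\delta\asymp\sqrt{JL}/N,\qquad r\asymp\sqrt\delta/L,\qquad 12M\le J\le N^{2/3},\qquad L/N=o(\delta),\\
L\le\lambda\le n^{1/3}\le\lambda^{2\beta},\qquad N^{-\beta}\le n^{-\gamma/6}\sqrt\delta .
\end{gathered}\tag{A.1}
$$

Taylor's formula and (M1) give $\|f_k^\circ-\Pi_If_k^\circ\|\le CI^{-\beta}$. By Jensen's inequality, a bound of the same form holds for $\mu_k$, and hence for $X_k$.

### A.1. Raw curves.

**Lemma 1.** One can construct $\tilde f_{i,0},\dots,\tilde f_{i,2B}$ that are independent given $f_i$ and satisfy, conditionally on $f_i$ and with $v=C/N$,

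$$
\begin{aligned}
\|E\tilde f_{i,0}-\Pi f_i\|&\le C\tau, & \operatorname{cov}(\tilde f_{i,0})&\preceq v\,\mathrm{Id},\\
\|E\tilde f_{i,b}-\Pi f_i\|&\le CL^\beta\tau, & \operatorname{cov}(\tilde f_{i,b})&\preceq Bv\,\mathrm{Id}\qquad(b\ge1).
\end{aligned}
$$

*Proof.* It suffices to bound each component, at the cost of a factor 2.

Under (R), take one set of $\lfloor N/2\rfloor$ indices $j$ and $2B$ further disjoint sets of $\lfloor N/(4B)\rfloor$ indices. With $(\phi_s)$ an orthonormal basis of $V$, average over each set the functions

$$
Y_{ikj}\,\frac{w(T_{ikj})}{g_k(T_{ikj})}\sum_s\phi_s(T_{ikj})\phi_s .
$$

The inner product of one such term with $h\in V$ has mean $\langle f_{ik},h\rangle$ and second moment at most $H(H^2+\sigma^2)\|h\|^2$. The claims follow.

Under (F), divide $[0,1]$ into $\lfloor N/H\rfloor$ equal cells and retain one time from every second cell. Assign alternate retained times to set $0$, and deal the others cyclically to sets $1,\dots,2B$. The gaps within set $b$ are then of exact order $s_b$, where $s_0=1/N$ and $s_b=B/N$ otherwise.

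For each set, partition $[0,1]$ into intervals of length $O(s_b)$ that each contain at least $d_0+1$ of its points. On each interval, interpolate the responses at $d_0+1$ of these points by a polynomial of degree at most $d_0$, and apply $\Pi$ to the resulting function. The Lagrange basis functions are bounded on their intervals, so the bias is $O(s_b^\beta)$. By the Cauchy–Schwarz inequality on each interval, the inner product with $h\in V$ has variance at most $Cs_b\|h\|^2$. □

### A.2. Estimation of polynomials.

Extend $\langle\cdot,\cdot\rangle$ bilinearly to the complexification of $V^2$, and keep $\|\cdot\|$ for the Hermitian norm. Let $W$ have independent standard complex Gaussian coordinates in a real orthonormal basis of $V^2$, so that each coordinate has $EW_s^2=0$ and $E|W_s|^2=1$.

**Lemma 2.** Let $\theta\in V^2$, and let $Z_0,\dots,Z_B$ be independent, with the covariance bounds of Lemma 1 and $\|EZ_b-\theta\|\le\sqrt v$. Let $F$ be any real polynomial of degree at most $B$, and define $F^+$ as in (4).

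(i) Both $|\mathcal UF-F(\theta)|_2$ and $|\mathcal UF^+-F(\theta)|_2$ are at most $2|F(\theta+6\sqrt v\,W)-F(\theta)|_2$.

(ii) Suppose $|F(\theta+h)|\le\Gamma$ for all complex $h$ with $\|h\|\le y$. If $\|EZ_0-\theta\|\le\tau'$ and $\|EZ_b-\theta\|\le\tau''\le y/6$ for $b\ge1$, then

$$
|E\,\mathcal UF^+-F(\theta)|\le C\Gamma\{\tau'/y+(\tau''/y)^2\}.
$$

*Proof.* Put $\xi_b=Z_b-\theta$. For a symmetric $d$-linear form $\Theta$, let $U_d(\Theta)$ be the average of $\Theta[\xi_{b_1},\dots,\xi_{b_d}]$ over $1\le b_1<\dots<b_d\le B$. Write $F(\theta+h)=\sum_dF_d[h,\dots,h]$ with symmetric $F_d$. By uniqueness of polar forms,

$$
\begin{aligned}
\mathcal UF-F(\theta)&=\sum_{d\ge1}U_d(F_d),\\
\mathcal UF^+-F(\theta)&=\sum_{d\ge1}\{(1-d)U_d(F_d)+d\,U_{d-1}(F_d[\xi_0,\cdot])\}.
\end{aligned}\tag{A.2}
$$

In $U_d(\Theta)$, split each $\xi_b$ into its mean and its centered part. Group the terms by the set of indices at which the centered part occurs. Different groups are orthogonal. A set of size $j$ has $\binom{B-j}{d-j}$ terms, each of $L^2$ norm at most $\|\Theta\|_{HS}B^{j/2}v^{d/2}$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Since $\binom{B-j}{d-j}/\binom Bd=\binom dj/\binom Bj$ and $B^j/\binom Bj\le j!e^j$,

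$$
|U_d(\Theta)|_2^2\le\|\Theta\|_{HS}^2\,v^d\sum_{j=0}^d\binom dj^2j!\,e^j\le\|\Theta\|_{HS}^2\,d!\,(9v)^d .
$$

Also $E\|F_d[\xi_0,\cdot]\|_{HS}^2\le2v\|F_d\|_{HS}^2$. With $t_d=\sqrt{d!}\,(6\sqrt v)^d\|F_d\|_{HS}$, both sums in (A.2) therefore have $L^2$ norm at most

$$
\sum_{d\ge1}2d\,2^{-d}t_d\le2\Big(\sum_{d\ge1}t_d^2\Big)^{1/2}.
$$

Distinct monomials in $W$ are orthogonal and $E|W_s|^{2j}=j!$, which is the isometry of Bargmann (1961). Hence $\sum_{d\ge1}t_d^2=|F(\theta+6\sqrt vW)-F(\theta)|_2^2$, proving (i).

For (ii), Cauchy's estimate gives $|F_d[h,\dots,h]|\le\Gamma y^{-d}$ for real unit $h$. The polarization formula then gives $|F_d[h_1,\dots,h_d]|\le\Gamma(e/y)^d$ for real unit vectors. Take expectations in (A.2) and sum the resulting series. □

### A.3. Bias and variance for one subject.

Fix a pair $\theta$ of functions orthogonal to $1$ such that

$$
\|\theta_k-\Pi_I\theta_k\|\le C_0I^{-\beta}\quad\text{for all powers of two } I. \tag{A.3}
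$$

The constant $C_0$ is supplied by Appendix A.4 and does not depend on $\Lambda$ or $c_0$. Put $R=R(\theta)$ and

$$
\omega=\min(1,\delta/R^2),\qquad \epsilon=\frac{\gamma}{15(\alpha+4)},\qquad \Gamma_*=1+n^{2\epsilon}1\{\omega\ge n^{-\epsilon}\}.
$$

**Lemma 3.** Let $Z_0,\dots,Z_{2B}$ be independent and satisfy the bounds of Lemma 1 with $\theta$ in place of $f_i$. For suitable $\Lambda$ and $c_0$, there is an event determined by $Z_{B+1},\dots,Z_{2B}$, of probability at least $1-2\cdot4^{-M}$, on which the conditional moments given these variables satisfy

$$
|E\hat\rho_i-c(\theta)|\le C\Big[\frac1n+\min\{1,(r/R)^{2\nu-1}\}+\Gamma_*\big(\tau\sqrt{\omega/\delta}+\lambda^{-2\beta}\omega\big)\Big], \tag{A.4}
$$

$$
\operatorname{var}\hat\rho_i\le C\Gamma_*^2\Big\{\frac{\omega}{N\delta}+\frac{\lambda\omega^2}{L}\Big\}. \tag{A.5}
$$

*Proof.* All polynomials involved take the same value at $\theta+h$ and $\Pi\theta+h$. Lemma 2 applies at $\Pi\theta$, because $L^\beta\tau=o(N^{-1/2})$. Write $x=\theta+6\sqrt vW$.

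*Step 1: Gaussian bounds.* The variable $\langle P_jW_k,P_jW_l\rangle$ is a sum of at most $C2^jJ$ independent centered subexponential variables. Bernstein's inequality and Gaussian moment bounds give, for $2\le p\le12M$,

$$
\big|\langle P_jx_k,P_jx_l\rangle-\langle P_j\theta_k,P_j\theta_l\rangle\big|_p
\le C\Big\{(\|P_j\theta_k\|+\|P_j\theta_l\|)\sqrt{\frac pN}+\frac{\sqrt{p2^jJ}}N\Big\}. \tag{A.6}
$$

For $j\ge1$, (A.3) gives $\|P_j\theta_k\|^2\le C\delta2^{-2\beta j}$. By (A.1), therefore,

$$
\big|\langle P_jx_k,P_jx_l\rangle\big|_p\le C\delta\{2^{-2\beta j}+2^{j/2}\sqrt{p/L}\},\qquad j\ge1. \tag{A.7}
$$

*Step 2: Pilot values.* Let $q=Q_{kk}(\theta;0)$. By Lemma 2(i) and (A.6), the polar form of $\{Q_{kk}(\cdot\,;0)-q\}^j$ has $L^2$ norm at most $y^j$ for $j\le M$, where $y=C(\|\theta_k\|\sqrt{L/N}+\delta)$.

Substitute $t=q+ys$ in (1) and divide by $y^M$. The squared coefficients of the resulting monic polynomial in $s$ have expected sum at most $\sum_j\binom Mj^2\le4^M$. With probability at least $1-4^{-M}$, its coefficient vector thus has Euclidean norm at most $4^M$.

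Landau's inequality states that, for a monic polynomial with roots $s_j$, this norm is at least $\prod_j\max(1,|s_j|)$. So fewer than $M/2$ roots have modulus above 16, and $|\tilde a_k-q|\le16y$. Together with (A.1) and (A.3), this gives

$$
\big|\tilde a_k-\|\theta_k\|^2\big|\le\|\theta_k\|^2/10+C_1\delta .
$$

We work on the event that this holds for both $k$, and take $\Lambda\ge\max(1,100C_1)$. Put $u^*_{kl}=\langle\theta_k,\theta_l\rangle/\sqrt{a_ka_l}$. Then $|u^*_{kk}-1|\le1/8$ for a large component, and $u^*_{kk}\le1$ for a small one. With $a=\min(a_1,a_2)$, it follows that

$$
|u^*_{kl}|\le9/8,\qquad \delta/a\le\min(1/\Lambda,\,2\omega).
$$

*Step 3: Approximation error.* For odd $m$ and $0\le s\le1$, we have $|\mathsf T_m(s)|=|\sin(m\arcsin s)|$. The integrand in (2) is thus at most $(ms)^{-2\nu}$, and at least $(2/\pi)^{2\nu}$ on $[0,1/m]$. Hence

$$
0\le1-S(t)\le\min\{1,C(mt)^{1-2\nu}\},\qquad 0\le t\le 1.
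$$

For a small component, $m\sqrt{u^*_{kk}}\asymp\|\theta_k\|/r$. For a large one, $|1-\sqrt{u^*_{kk}}\,p_k(u^*_{kk})|\le C8^{-M}$. Since $\Phi(u^*)=c(\theta)\prod_k\sqrt{u^*_{kk}}\,p_k(u^*_{kk})$,

$$
|\Phi(u^*)-c(\theta)|\le C\big[n^{-1}+\min\{1,(r/R)^{2\nu-1}\}\big]. \tag{A.8}
$$

*Step 4: Derivative bounds.* Call a random point $u=(u_{11},u_{22},u_{12})\in\mathbb C^3$ *admissible* if $|u_{kl}|_{12M}\le2$ for all three coordinates, and $|u_{kk}-1|_{12M}\le1/2$ for each large component. Admissible points form a convex set.

At an admissible point, $p_k$, $p_k'$ and $p_k''$ have $L^{12}$ norms at most $C$ for a large component, by summing the defining series. For a small component the bound is $e^{C_\nu m}$, with $C_\nu$ depending only on $\nu$. This holds because $\deg p_k\le\nu m$ and the absolute coefficients of $\mathsf T_m$ sum to at most $3^m$.

Choose $c_0$ so that $\nu m\le M$ and $e^{2C_\nu m}\le n^\epsilon$. Let $\Gamma=1$ if both components are large, and $\Gamma=n^\epsilon$ otherwise. By Hölder's inequality, $\Phi$ and its partial derivatives of order at most two have $L^4$ norms at most $C\Gamma$ at admissible points. A small component forces $\omega\ge1/(2\Lambda)$, so

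$$
\Gamma(1+n^\epsilon\omega)\le2\Gamma_*. \tag{A.9}
$$

Put $z_-=2^{-1/2-\epsilon}$ and $z_+=2^{2\beta-\epsilon}$. From (A.3), (A.6) and (A.7) we obtain, coordinatewise and for $2\le p\le12M$,

$$
\begin{aligned}
|u(\theta;1)-u^*|&\le C\lambda^{-2\beta}\delta/a,\\
|u(\theta;z)-u(\theta;0)|&\le C\delta/a &&(|z|\le z_+),\\
|u(x;0)-u(\theta;0)|_p&\le C\{\sqrt{p/(Na)}+\delta/a\},\\
|u(x;z)-u(x;0)|_p&\le C\delta/a &&(|z|\le z_-),\\
|u(x;1)-u(x;0)|_4&\le C\sqrt{\lambda/L}\;\delta/a .
\end{aligned}\tag{A.10}
$$

These constants do not depend on $\Lambda$, and $L/(Na)\to0$. For large $\Lambda$, the points $u^*$, $u(\theta;z)$ with $|z|\le z_+$, and $u(x;z)$ with $|z|\le z_-$ are therefore all admissible.

*Step 5: Truncation.* For $\xi\in\{\theta,x\}$, define a polynomial $\mathcal R_\xi$ in $z$ by

$$
\Phi\{u(\xi;z)\}=\Phi\{u(\xi;0)\}+\nabla\Phi\{u(\xi;0)\}\cdot\{u(\xi;z)-u(\xi;0)\}+\mathcal R_\xi(z).
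$$

The first two terms have degree at most $j_0$ in $z$. Hence

$$
F(\xi)=\Phi\{u(\xi;0)\}+\nabla\Phi\{u(\xi;0)\}\cdot\{u(\xi;1)-u(\xi;0)\}+\mathcal T\mathcal R_\xi. \tag{A.11}
$$

Taylor's formula with integral remainder and Step 4 give $|\mathcal R_x(z)|_2\le C\Gamma\omega^2$ on $|z|=z_-$, and $|\mathcal R_\theta(z)|\le C\Gamma\omega^2$ on $|z|=z_+$. By Cauchy's formula, the $j$th coefficients are at most $C\Gamma\omega^2z_-^{-j}$ in $L^2$ and $C\Gamma\omega^2z_+^{-j}$ in modulus, respectively. Summing over $j$,

$$
\begin{gathered}
|\mathcal T\mathcal R_x|_2+|\mathcal T\mathcal R_\theta|\le C\Gamma\lambda^{1/2+\epsilon}\omega^2,\\
|F(\theta)-\Phi\{u(\theta;1)\}|=|\mathcal T\mathcal R_\theta-\mathcal R_\theta(1)|\le C\Gamma\lambda^{-2\beta+\epsilon}\omega^2 .
\end{gathered}
$$

Combining these bounds with (A.10), (A.11) and the derivative bounds yields

$$
|F(x)-F(\theta)|_2\le C\Gamma\{(Na)^{-1/2}+\sqrt{\lambda/L}\;\omega\,(1+\sqrt L\lambda^\epsilon\omega)\}, \tag{A.12}
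$$

$$
|F(\theta)-\Phi(u^*)|\le C\Gamma\lambda^{-2\beta}\omega(1+\lambda^\epsilon\omega). \tag{A.13}
$$

Since $\sqrt L\lambda^\epsilon\le n^\epsilon$, Lemma 2(i), (A.9) and (A.12) prove (A.5).

*Step 6: Discretization bias.* For polynomials in $z$, let $\|\cdot\|_+$ be the sum of the absolute coefficients. This norm is submultiplicative and dominates $|\mathcal T\cdot|$. If $h$ is complex and $\|h\|\le\sqrt a/20$, then for large $\Lambda$,

$$
\|u_{kl}(\theta+h;\cdot)-u^*_{kl}\|_+\le\frac{C\delta+(\|\theta_k\|+\|\theta_l\|)\|h\|+\|h\|^2}{\sqrt{a_ka_l}}\le\frac14 .
$$

The bounds on $p_k$ in Step 4 apply equally in this norm, so $|F(\theta+h)|\le C\Gamma$. By (A.1), $L^{2\beta}\tau/\sqrt a\to0$. Lemma 2(ii) therefore gives

$$
|E\hat\rho_i-F(\theta)|\le C\Gamma\tau/\sqrt a .
$$

Together with (A.8), (A.9) and (A.13), this proves (A.4). □

### A.4. Proof of Theorem 1.

Put $\zeta=n^{-1/2}+r^\alpha$. Fix one half of the subjects, and write $\operatorname{av}$ for the average over it. Let $\bar X$ be the average of the $X_i$ over the other half.

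*The estimated mean.* By Lemma 1,

$$
\Delta:=\hat\mu-\mu=\bar X-(\mathrm{Id}-\Pi_D)(\bar X+\mu)+\Delta'+\Delta'', \tag{A.14}
$$

where $\Delta',\Delta''\in V_D^2$, $\|\Delta'\|\le C\tau\le CD^{-\beta}$, and $\Delta''$ is centered with covariance at most $C(nN)^{-1}\mathrm{Id}$. In particular, $E\|\Delta''\|^2\le CD/(nN)\le CD^{-2\beta}/L$. The event

$$
\|\bar X\|\le\sqrt{L/n},\qquad\|\Delta''\|\le D^{-\beta}
$$

thus has probability $1-O(1/L)$. We condition on the other half and work on this event.

Every $\theta_i=X_i-\Delta$ now satisfies (A.3) with a fixed $C_0$. Indeed, $\mathrm{Id}-\Pi_I$ annihilates $\Delta'+\Delta''$ when $I\ge D$, and $\|\Delta'+\Delta''\|\le CI^{-\beta}$ when $I<D$. The remaining terms are covered by (M1).

Moreover, $\|\Delta\|\le\eta:=\sqrt{L/n}+CD^{-\beta}$. The quantity $\{L/(nN)\}^{\beta/(2\beta+1)}$ is a weighted geometric mean of $n^{-1/2}$ and $(L/N)^\beta$, and is at most $\{L/(nN)\}^{1/4}$. Thus

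$$
\eta\le C\{\sqrt{L/n}+(L/N)^\beta\},\qquad \eta^2\le C\{L/n+\sqrt{L/(nN)}+\tau^2\}.
$$

Since $\alpha>1$, (A.1) gives

$$
L\eta^\alpha=o(\zeta),\qquad L\eta^2=o(n^{-1/2}+\tau). \tag{A.15}
$$

*Averaging the individual errors.* Given the curves, Lemma 3 applies to each subject with $\theta=\theta_i$. All pilot events hold simultaneously with probability at least $1-2n4^{-M}\to1$. By (M2),

$$
P\{R(\theta_i)\le t\}\le C(t^\alpha+\eta^\alpha),\qquad P(\omega\ge t)\le C\{(\delta/t)^{\alpha/2}+\eta^\alpha\}.
$$

As $2\nu-1>\alpha$, integrating the first bound gives $E\min\{1,(r/R)^{2\nu-1}\}\le C(r^\alpha+\eta^\alpha)$. Integrating the second over $[\delta,1]$ gives $E\omega^q\le C(\delta^q+L\delta^{\alpha/2}+\eta^\alpha)$ for $q\in\{1/2,1,2\}$. Using the second bound also at $t=n^{-\epsilon}$, and $\delta^{\alpha/2}\asymp L^\alpha r^\alpha$, we obtain

$$
E\,\Gamma_*^2\omega^q\le C\{\delta^q+n^{(\alpha+4)\epsilon}\zeta\}=C(\delta^q+n^{\gamma/15}\zeta).
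$$

By (A.1), the expectation of the bias bound (A.4) is at most

$$
C(r^\alpha+\tau+K^{-2\beta})+o(\zeta).
$$

The expectation of the variance bound (A.5), divided by $n$, is at most

$$
C\Big\{\frac1{nN}+\frac{\lambda\delta^2}{nL}+n^{-3/5}\zeta\Big\}\le CK^{-4\beta}+o(\zeta^2),
$$

because $\lambda\delta^2/(nL)\asymp K/(nN^2)\asymp K^{-4\beta}$.

Now $K^{-2\beta}\asymp(nN^2)^{-2\beta/(4\beta+1)}$, which is part of $\kappa_{n,N}$ under (R). Under (F) it is $o(n^{-1/2}+\tau)$, being of the order of a weighted geometric mean of $n^{-1/2}$ and $N^{-4\beta}$. The $\hat\rho_i$ are independent given the curves and pilot data. Markov's and Chebyshev's inequalities therefore yield

$$
\operatorname{av}\{\hat\rho_i-c(X_i-\Delta)\}=O_p(\kappa_{n,N})+o_p(n^{-1/2}). \tag{A.16}
$$

*The effect of centering.* The first two derivatives of $c$ at $x$ have norms at most $C/R(x)$ and $C/R(x)^2$. Put $t=\eta/R(X)$. Using Taylor's formula when $t\le1/2$, and $|c|\le1$ otherwise,

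$$
|c(X-\Delta)-c(X)|^2+|c(X-\Delta)-c(X)+\langle\nabla c(X),\Delta\rangle|\le C\min(t,t^2).
$$

By (M2) and (A.15),

$$
E\min(t,t^2)\le\eta^2+C\eta^\alpha\int_\eta^\infty\min(1,s)s^{-\alpha}ds\le CL(\eta^2+\eta^\alpha)=o(\zeta+\tau). \tag{A.17}
$$

Computing the conditional mean and variance gives

$$
\operatorname{av}\{c(X_i-\Delta)-c(X_i)\}=-\langle G,\Delta\rangle+o_p(\zeta+\tau). \tag{A.18}
$$

The formula for $\nabla c$ in Section 2 shows that

$$
\|(\mathrm{Id}-\Pi_D)\nabla c(X)\|\le\frac{C}{R(X)}\min\Big\{1,\frac{D^{-\beta}}{R(X)}\Big\}.
$$

By (A.17), it follows that

$$
|\langle G,(\mathrm{Id}-\Pi_D)(\bar X+\mu)\rangle|\le CD^{-\beta}\|(\mathrm{Id}-\Pi_D)G\|\le CE\min(t,t^2)=o(\zeta+\tau).
$$

Also $\langle G,\Delta'\rangle=O(\tau)$ and, unconditionally, $\langle G,\Delta''\rangle=O_p\{(nN)^{-1/2}\}$. So (A.14) gives $\langle G,\Delta\rangle=\langle G,\bar X\rangle+O_p(\tau)+o_p(\zeta)$.

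Combine this with (A.16) and (A.18), and average the two halves in proportion to their sizes. If $n$ is odd, the unequal sizes contribute $O_p(1/n)$. This proves (5), and the remaining claims follow from Chebyshev's inequality and the central limit theorem. □

### A.5. Proof of Theorem 2.

We use Le Cam's two-point inequality. If two data laws have total variation distance at most $1/2$, and their values of $\rho$ differ by $2s$, then every estimator errs by at least $s$ with probability at least $1/4$ under one of them. We construct one pair of laws for each term of the rate.

Take $\mathcal N(0,\sigma^2)$ errors and the designs named after the theorem. Define $J,K,\delta$ as in Section 3.1, with the actual $N$. Fix smooth functions $\chi_1,\chi_2$ of norm one, orthogonal to $1$, with disjoint supports in $(1/2,1)$.

For an integer $I$, divide $[0,1/2]$ into $I$ equal cells. In cell $j$, combine two disjoint rescaled copies of a fixed smooth nonnegative bump to obtain $\phi_j$ with

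$$
\langle\phi_j,1\rangle=0,\qquad\|\phi_j\|^2=1/I,\qquad\sup|\phi_j^{(d)}|\le C_dI^d .
$$

This is possible because $w$ is bounded above and below. Let $\varepsilon_0,\varepsilon_1,\dots$ be independent symmetric signs, drawn afresh for each subject, and put $\varphi_I=\sum_{j=1}^I\varepsilon_j\phi_j$. Then $\|\varphi_I\|=1$, and $\sqrt u\,\varphi_I$ has bounded Hölder constant whenever $u\le I^{-2\beta}$.

All laws below thus have mean zero and satisfy (M1) and the design condition for large $H$. In the first three pairs, $\|X_k\|\ge1$, so (M2) holds as well.

*Pair 1: the term $n^{-1/2}$.* Let $f=\varepsilon_0(\chi_1,\varepsilon\chi_1)$, where $\varepsilon$ is an independent sign with mean $\pm c_1n^{-1/2}$. Then $\rho=\pm c_1n^{-1/2}$. Even with fully observed curves, the Kullback–Leibler divergence is $O(c_1^2)$, so a small $c_1$ suffices.

*Pair 2: the design term under (F).* Let

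$$
f=\varepsilon_0\big(\chi_1,\ \chi_2\pm N^{-\beta}\chi_1\sin^2(\pi N\,\cdot)\big).
$$

The data laws coincide. By the Riemann–Lebesgue lemma, $\rho=\pm N^{-\beta}\{1/2+o(1)\}$.

*Pair 3: the design term under (R).* With $u=c_1K^{-2\beta}$, let

$$
f=(\varepsilon_0\chi_1+\sqrt u\,\varphi_K,\ \varepsilon_0\chi_2\pm\sqrt u\,\varphi_K),\qquad\text{so that }\rho=\pm u/(1+u).
$$

Given the times, the responses in different cells are independent. They are also independent of the responses in $(1/2,1]$, whose law is the same in both models.

In cell $j$, let $y_k$ be the vector of responses of component $k$ divided by $\sigma$, and let $v_k$ be the corresponding vector of values $\sqrt u\,\phi_j(T)/\sigma$. The two densities are

$$
q_1(y_1)q_2(y_2)\{1\pm\tanh(v_1\cdot y_1)\tanh(v_2\cdot y_2)\},
$$

where $q_k$ is the equal mixture of $\mathcal N(\pm v_k,\mathrm{Id})$. Under $q_k$,

$$
E\tanh^2(v_k\cdot y_k)\le\min(1,|v_k|^2+|v_k|^4)\le2|v_k|^2 .
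$$

Since $(\sqrt{1+t}-\sqrt{1-t})^2\le2t^2$, the squared Hellinger distance in the cell is at most $8|v_1|^2|v_2|^2$. The vectors $v_1,v_2$ are independent, with $E|v_k|^2\le CuN/K$. Summing over cells and subjects bounds the squared Hellinger distance between the data laws by $Cnu^2N^2/K\le Cc_1^2$. A small $c_1$ again suffices.

*Pair 4: the term $r^\alpha$.* Let $m_*=\lceil C_2L\rceil$, with $C_2$ chosen below. Put $r_*=\sqrt\delta/(4m_*)\asymp r$ and $h(u)=u/(u+r_*^2)$.

No polynomial $p$ of degree at most $m_*$ satisfies $|p-h|\le1/8$ on $[0,\delta]$. Such a polynomial would have $p(r_*^2)-p(0)\ge1/4$. But the Markov brothers' inequality, $\sup|p'|\le2m_*^2\delta^{-1}\sup|p|$ on $[0,\delta]$, bounds this difference by $9/64$.

By the Hahn–Banach and Riesz theorems, there are therefore probability measures $\pi_\pm$ on $[0,\delta]$ whose moments agree up to order $m_*$, and for which $\int h\,d(\pi_+-\pi_-)\ge1/4$.

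With probability $r_*^\alpha$, call a subject *exceptional*, draw $u$ from $\pi_\pm$, and set

$$
f_k=r_*\varepsilon_0\chi_k+\sqrt u\,\varphi_J,\qquad k=1,2.
$$

Otherwise set $f_k=\varepsilon_0\chi_k$. The norms are always at least $r_*$, and are below one with probability at most $r_*^\alpha$, so (M2) holds. Since $c(X)$ equals $h(u)$ for exceptional subjects and zero for the others, the two values of $\rho$ differ by at least $r_*^\alpha/4$.

Condition on the times, the signs $\varepsilon_0$, and which subjects are exceptional. These have the same law in both models. Only the responses of exceptional subjects in $[0,1/2]$ then distinguish the models.

We may assume that each subject has at most $2N/J$ times in every cell, counting both components. This is automatic under (F). Under (R), it fails with probability at most $nJe^{-N/(3J)}\to0$, by Chernoff's bound.

For an exceptional subject, let $s_j=\sigma^{-2}\sum_T\phi_j(T)^2$, with the sum over the times of both components. Then $\Sigma:=\sum_js_j^2\le CN^2/J$, so $\Sigma\delta^2\le CL$. Let $\ell_u$ be the likelihood ratio of the responses in $[0,1/2]$, given $u$, relative to pure noise. With $E_0$ denoting expectation under pure noise,

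$$
E_0\ell_u\ell_{u'}=\prod_j\cosh(\sqrt{uu'}\,s_j)=\sum_{d\ge0}b_d(uu')^d,\qquad0\le b_d\le\frac{(\Sigma/2)^d}{d!},
$$

because $\cosh t$ is dominated coefficientwise by $e^{t^2/2}$. Matching of moments gives

$$
E_0\Big\{\int\ell_u\,d(\pi_+-\pi_-)\Big\}^2=\sum_{d>m_*}b_d\Big\{\int u^d\,d(\pi_+-\pi_-)\Big\}^2\le\sum_{d>m_*}\Big(\frac{CL}{d}\Big)^d\le n^{-4}
$$

for large $C_2$. Each subject contributes at most $n^{-2}$ to the total variation distance, which therefore tends to zero. Using the pair with the largest separation proves (a).

For (b), condition (6) is equivalent to $n^{1/2}\kappa_{n,N}\to0$, so Theorem 1 gives sufficiency. Conversely, in Pairs 2–4 the law of $X$ is symmetric and $\operatorname{var}c(X)\to0$. Hence $G=0$ and $\operatorname{var}\psi(X)\to0$. An estimator with the stated uniform expansion would have error $o_p(n^{-1/2})$ under each of these laws. By the two-point inequality, their separations must then be $o(n^{-1/2})$, that is, $n^{1/2}\kappa_{n,N}\to0$. □
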